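# A Golden-ratio Energy Bound for Distributed Optimization over Gaussian Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider two nodes that minimize a strongly convex function whose minimizer lies in a known cube. Each node controls $d$ variables, and the links in both directions have Gaussian noise of variance $\sigma^2$. Channel uses and local computation are unrestricted. We study the least expected total energy that achieves mean squared error $\epsilon$, as $\epsilon\to0$.

Suppose that the variables are coupled by a known quadratic form with an invertible off-diagonal block, and that only one node has private data. We prove that the minimum energy is $(c_d+o(1))\sigma^2\ln(1/\epsilon)$, where $c_d=(d+2+\sqrt{d^2+4d})/2$. For scalar variables, this constant is the square of the golden ratio. The lower bound covers all interactive protocols, including nonlinear and randomized ones, and extends to a cut-set bound for networks.

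When both nodes have private data and the Hessian is Lipschitz, we determine the constant to within $1/(2d+1)$. For $d=1$ it lies between $2+\sqrt3$ and $5/2+\sqrt2$.

# Chapter 1. Introduction and Problem Statement

Battery-powered sensors that solve an optimization problem together spend much of their energy on communication. Razavi [1] asked how this energy grows with the required accuracy. He proved that a class of linear analog schemes needs energy $\Omega(1/\epsilon)$, and gave a digital scheme with energy $O(\log^2(1/\epsilon))$. He also observed that interactive coding should reduce the cost to $O(\log(1/\epsilon))$. Since a capacity argument gives a lower bound of that order, the remaining question is the leading constant.

Capacity alone does not determine this constant. Under a mean square criterion, a large error must have probability $O(\epsilon)$, and this reliability costs energy. Interaction might reduce the cost, since the nodes can echo, check and correct each other's messages. They can also protect the leading digits more heavily than the trailing ones. We prove a lower bound that accounts for all such strategies, and show that it is attained when one node holds the private data.

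## 1.1 Related work

The communication complexity of convex optimization over noiseless links was studied by Tsitsiklis and Luo [2], and more recently in [3]. Convergence over Gaussian channels has been analyzed in [4, 5], among others. Schulman's tree codes [6] simulate noiseless protocols at a constant-factor loss. These results do not identify the constant considered here.

More is known about transmitting one real parameter with unlimited bandwidth. With free noiseless feedback, the required energy is $(1+o(1))\sigma^2\ln(1/\epsilon)$; see [7, 8]. Without feedback, quantization followed by orthogonal signalling uses $(3+o(1))\sigma^2\ln(1/\epsilon)$. See Burnashev [9] for lower bounds without feedback, and [10] for later developments. In a sensor network the reverse link exists, but it is noisy and its energy must be paid for.

For such a link, Kim, Lapidoth and Weissman [11] gave non-matching bounds on the error exponent of one bit under expected power constraints. Palacio-Baus and Devroye [12] extended their scheme to any fixed number of messages. Ben-Yishai and Shayevitz [13] obtained achievable exponents at positive rates. We know of no earlier sharp energy-distortion exponent for interactive protocols with two noisy, energy-consuming directions.

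Several of our ingredients are classical. The one-sided achievability scheme is orthogonal signalling with erasures and retransmission, whose exponent is due to Forney [14] and Viterbi [15]. Rare high-energy signals are used as in [11], and labelling signals by transcript prefixes follows [6]. Quantized preconditioners appear in [16]. The converse builds on the cut-and-paste property of protocols [17] and on the likelihood-ratio formula behind Duncan's theorem [18, 19]. Its new step is to splice two executions that an observer with a weaker channel cannot distinguish.

## 1.2 Problem statement

Fix $d\ge1$, $L>0$ and $M>1$. As in [1], let $\mathcal F_{M,L}$ consist of the continuously differentiable functions, here on $\mathbb R^{2d}$, that satisfy
$$L\|x-x'\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le ML\|x-x'\|^2 .$$
Write $x=(x_1,x_2)$ with $x_i\in\mathbb R^d$. Node $S_i$ knows the partial gradient map $\nabla_i f$ and must output an estimate $\hat x_i$ of its block of the minimizer $x^*$. We assume $x^*\in[-1,1]^{2d}$.

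Fix a symmetric matrix $A$ with $LI\preceq A\preceq MLI$ whose off-diagonal block $A_{12}$ is invertible. We study two subclasses of $\mathcal F_{M,L}$.

- **One-sided data, $\mathcal F_1$.** Here $f(x)=\frac12x^TAx+g(x_1)$, and both nodes know $A$. Only $S_1$ has information about $g$.
- **Two-sided data, $\mathcal F_2$.** Here $f$ is any member whose Hessian is $H$-Lipschitz in operator norm. The nodes know $M$, $L$ and $H$.

A protocol has an arbitrary finite number $T$ of slots, each assigned in advance to one sender. In slot $t$ the sender transmits $y_t\in\mathbb R$, and the other node receives
$$r_t=y_t+n_t, \tag{1.1}$$
where the $n_t$ are independent $\mathcal N(0,\sigma^2)$ variables. A node's signals and output are measurable functions of its data, its earlier receptions, and a shared random variable independent of the noise. Sending zero is free, so the model includes early stopping and an adaptive speaking order.

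Let $E^*(\mathcal F,\epsilon)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E\|y\|^2$ over protocols satisfying
$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\qquad\text{for all }f\in\mathcal F .$$
We write $\Lambda=\ln(1/\epsilon)$. Limits are taken as $\epsilon\to0$ with all other problem parameters fixed. In proofs we rescale so that $\sigma=1$.

## 1.3 Summary of main contributions

For an integer $D\ge1$, let $s_D\in(0,1)$ solve $s^2=D(1-s)$, and put
$$c_D=\frac{D}{s_D^2}=\frac{D+2+\sqrt{D^2+4D}}2 . \tag{1.2}$$
Our main result is
$$E^*(\mathcal F_1,\epsilon)=(c_d+o(1))\,\sigma^2\Lambda .$$
For scalar variables, $c_1=\big(\frac{1+\sqrt5}2\big)^2\approx2.618$, whereas the capacity bound gives $1$.

For $\mathcal F_2$ we prove the lower bound $c_{2d}$ on the constant. We achieve $5/2+\sqrt2$ when $d=1$ and $2d+2$ when $d\ge2$. The exact two-sided constant is left open.

The method also gives a cut-set bound for quadratic optimization in Gaussian networks. A further consequence is the error exponent, at every positive rate below capacity, of a Gaussian channel with unlimited bandwidth and active noisy feedback under a constraint on expected total energy.

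## 1.4 Organization of the paper

Chapter 2 proves the lower bound. Chapter 3 describes the digital scheme and bounds its energy. Chapter 4 combines the two, and Chapter 5 lists open questions. Two lemmas are proved in the appendices.

# Chapter 2. General Interactive Framework

## 2.1 Introduction

In this chapter we study the exchange of real parameters. Chapter 4 shows that any optimization protocol must perform such an exchange. We first develop two lemmas for a deterministic protocol with finitely many inputs.

### 2.1.1 Inputs and decisions

Let $w=(w_1,\dots,w_K)$ be a word of independent uniform digits. Each digit is a pair of independent uniform components, one held by each node. One of the two alphabets may be a singleton. Write $w^{(i)}$ for the part of the word held by $S_i$, and $N$ for the number of words.

At the end of the protocol, $S_2$ makes a decision $\hat w^{(1)}$ and $S_1$ makes a decision $\hat w^{(2)}$. Together they form a word $\hat w$. Define
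$$F_k=\{\hat w_{\le k}\ne w_{\le k}\}.$$

### 2.1.2 An auxiliary observer

Fix $s\in(0,1)$. Introduce an observer who sees
$$v_t=sy_t+n_t=r_t-(1-s)y_t,\qquad t=1,\dots,T. \tag{2.1}$$
The observer hears both directions with reduced gain and with the *same* noise as the actual receiver. It does not affect the protocol.

Given $w$ and $v$, the whole execution can be reconstructed slot by slot. Denote its signals and receptions by $y^w(v)$ and $r^w(v)$. Then $y_t^w$ depends only on $v_{<t}$, and
$$r^w_t=v_t+(1-s)y^w_t. \tag{2.2}$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^T$. The conditional density of $v$, its marginal density, and the posterior of $w$ are
$$p_w(v)=\phi(v-sy^w)=\phi(r^w-y^w),\qquad \bar p=\frac1N\sum_wp_w,\qquad \pi(w\mid v)=\frac{p_w(v)}{N\bar p(v)} .$$
We also use $\pi$ for marginals and conditionals of this posterior.

Finally, let $B$ be a collection of $T$ independent standard Brownian bridges, independent of $(w,n)$. Conditioning on $B$ does not change the posterior.

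## 2.2 A necessary condition for reliability

The first lemma gives a lower bound on the error probability when the observer is unsure of a digit and the plausible signals are close together.

**Lemma 1.** *Fix $k$, and let $z\in\mathbb R^T$ be a function of $(v,B,w_{<k})$. Let $\rho,\xi>0$, and let $G$ be an event determined by $(w,v,B)$ on which*
$$\hat w=w,\qquad \|y-z\|^2\le\rho,\qquad \pi(w_k\mid w_{<k},v)\le\xi .$$
*Then, for every $\eta>0$,*
$$\mathbb P(F_k)\ge\left(\frac{\eta}{1+\eta}\mathbb P(G)^2-\xi\right)e^{-(1-s)(1+\eta)\rho}. \tag{2.3}$$

**Proof:** We splice pairs of correct executions into incorrect ones, and then bound the total probability of the resulting executions.

*Step 1: splicing.* Let $\mathcal S(v)$ be the set of ordered pairs $(w,w')$ such that $w_{<k}=w'_{<k}$, $w_k\ne w'_k$, and both executions $(w,v)$ and $(w',v)$ end with correct decisions. This set is symmetric. Write $y,r$ and $y',r'$ for the signals and receptions of the two executions.

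For such a pair, give the nodes the inputs $(w^{(1)},w'^{(2)})$ and the receptions
$$\tilde r_t=\begin{cases}r_t&\text{if $S_1$ receives in slot }t,\\ r'_t&\text{if $S_2$ receives in slot }t.\end{cases}$$
Node $S_1$ has exactly its view from the first execution, and $S_2$ has exactly its view from the second. Their decisions are therefore $\hat w^{(2)}=w^{(2)}$ and $\hat w^{(1)}=w'^{(1)}$. Since $w_k\ne w'_k$, the spliced execution lies in $F_k$.

For fixed $(w,w')$, equation (2.2) shows that $\tilde r_t$ equals $v_t$ plus a function of $v_{<t}$. Hence $v\mapsto\tilde r$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Moreover, the inputs and decisions of the spliced execution determine both $w$ and $w'$. Thus no execution is produced twice.

Let $h_{w,w'}(v)$ be the density of the receptions at $\tilde r$, given the spliced inputs. We have shown that
$$\mathbb P(F_k)\ge\frac1N\int\sum_{(w,w')\in\mathcal S(v)}h_{w,w'}(v)\,dv. \tag{2.4}$$

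*Step 2: the density of a splice.* In slot $t$, the noise values of the splices $(w,w')$ and $(w',w)$ are $r'_t-y_t$ and $r_t-y'_t$, in some order. We have
$$(r'_t-y_t)^2+(r_t-y'_t)^2=(r_t-y_t)^2+(r'_t-y'_t)^2+2(r_t-r'_t)(y_t-y'_t).$$
By (2.2), $r-r'=(1-s)(y-y')$. Therefore
$$h_{w,w'}\,h_{w',w}=p_w\,p_{w'}\,e^{-(1-s)\|y-y'\|^2}.$$
Symmetrize (2.4) and apply the arithmetic-geometric mean inequality to obtain
$$\mathbb P(F_k)\ge\int\bar p(v)\sum_{(w,w')\in\mathcal S(v)}\sqrt{\pi(w\mid v)\pi(w'\mid v)}\;e^{-(1-s)\|y-y'\|^2/2}\,dv .$$
If $u$ is the common prefix $w_{<k}$, the square root equals
$$\pi(u\mid v)\sqrt{\pi(w\mid u,v)\pi(w'\mid u,v)}\ \ge\ \pi(u\mid v)\,\pi(w\mid u,v)\,\pi(w'\mid u,v).$$
Now let $w'$ be a conditionally independent copy of $w$ given $Z=(v,B,w_{<k})$. It follows that
$$\mathbb P(F_k)\ge\mathbb E\left[\mathbf 1\{(w,w')\in\mathcal S(v)\}\,e^{-(1-s)\|y-y'\|^2/2}\right]. \tag{2.5}$$

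*Step 3: close pairs.* Let $G'$ be the event $G$ for the copy, and put $g=\mathbb P(G\mid Z)$. Then $\mathbb P(G\cap G')=\mathbb Eg^2\ge\mathbb P(G)^2$. Conditional independence gives
$$\mathbb E\left[\mathbf 1_G\mathbf 1_{G'}\tfrac12\|y-y'\|^2\mid Z\right]=g\,\mathbb E\left[\mathbf 1_G\|y-z\|^2\mid Z\right]-\big\|\mathbb E[\mathbf 1_G(y-z)\mid Z]\big\|^2\le g^2\rho .$$
By Markov's inequality, the event
$$G\cap G'\cap\left\{\tfrac12\|y-y'\|^2\le(1+\eta)\rho\right\}$$
has probability at least $\frac\eta{1+\eta}\mathbb Eg^2$. The part of it on which $w_k=w'_k$ has probability at most $\mathbb E[\mathbf 1_G\,\pi(w_k\mid w_{<k},v)]\le\xi$. On the rest, $(w,w')\in\mathcal S(v)$. Substitution in (2.5) proves (2.3). ■

The second lemma supplies the center $z$. The radius depends on the number of possible words, whatever the transmitted energy.

**Lemma 2.** *Let $w$ be uniform on any set of $N'$ words, and let $v$ be given by (2.1). There is a function $z$ of $(v,B)$ such that, for all $\eta\in(0,1)$ and $b>0$,*
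$$\mathbb P\left(\|y-z\|^2>\frac{2(\ln N'+b)}{(1-\eta)s^2}\right)\le e^{-\eta b}.$$

The proof is given in Appendix A.

## 2.3 Lower bound on communication energy

**Theorem 1.** *Let $S_i$ hold $\theta_i\in[0,1]^{d_i}$, where $d_i\ge0$ and $D=d_1+d_2\ge1$. Suppose that each node estimates the other's parameter, and that $\mathbb E\|\hat\theta-\theta\|^2\le\epsilon$ for every $\theta=(\theta_1,\theta_2)$. Then*
$$\sup_\theta\mathbb E\|y\|^2\ge(c_D-o(1))\,\sigma^2\Lambda,$$
*where the $o(1)$ term does not depend on the protocol.*

We outline the argument first. If the energy is too small, an observer with some gain $s>s_D$ fails to learn a digit. Suppose that $U$ nats of the word remain at that digit. Lemmas 1 and 2 then give an error probability of at least about $e^{-2U(1-s)/s^2}$. The mean square criterion allows only about $e^{-2U/D}$. These bounds conflict because $(1-s)/s^2<1/D$.

**Proof:** Suppose that, along a sequence $\epsilon\to0$, there are protocols with energy at most $c\Lambda$, where $c<c_D$.

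*Step 1: constants.* Choose $c<c'<c''<c_D$. By (1.2), there is an $s\in(s_D,1)$ with $s^2c''<D$. Choose $\eta,\delta\in(0,1)$ and a positive integer $J$ such that
$$(1+\eta)s^2c''<(1-\delta)D,\qquad \frac{1+\eta}{1-\eta}\cdot\frac{J+2}{J}\cdot\frac{1-s}{s^2}<\frac1D . \tag{2.6}$$
Fix an integer $K$ with $\delta K\ge J+4$. None of these constants depends on $\epsilon$.

*Step 2: the prior.* Put
$$q=\left\lfloor\tfrac12(\Lambda\epsilon)^{-1/(2K)}\right\rfloor,\qquad a=D\ln q .$$
Then $Ka=(D/2+o(1))\Lambda$. Let the digits $w_k$ be independent and uniform on $\{0,\dots,q-1\}^D$, and set
$$\theta=\sum_{k=1}^K2w_k(2q)^{-k}\in[0,1]^D .$$
There are $N=e^{Ka}$ words. In each coordinate, the digits after level $k$ contribute less than $(2q)^{-k}$. Hence two values of $\theta_i$ whose words differ in the first $k$ levels are at distance at least $(2q)^{-k}$.

Choose $C$ with $c/c'+1/C<1$. By Markov's inequality, some value of the shared random variable gives average energy at most $c'\Lambda$ and average squared error at most $C\epsilon$ under this prior. Fix that value, so that the protocol is deterministic.

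Let each node round its estimate to the nearest possible parameter value. This defines $\hat w$. On $F_k$ the estimation error is at least $(2q)^{-k}/2$, so
$$\mathbb P(F_k)\le4C\epsilon(2q)^{2k}\le\frac{4C}{\Lambda}\,e^{-2(K-k)a/D}. \tag{2.7}$$

*Step 3: a typical event.* For each $k$, apply Lemma 2 conditionally on $w_{<k}$, with $N'=e^{(K-k+1)a}$ and $b=a$. This gives a center $z_k$ that is a function of $(v,B,w_{<k})$. Define
$$\rho_k=\frac{2(K-k+2)a}{(1-\eta)s^2}.$$
Consider the following conditions:

1. $\|y\|^2\le c''\Lambda$;
2. $\hat w=w$;
3. $\bar p(v)\ge e^{-a}\phi(v)$;
4. $s\langle y,n\rangle\le\eta s^2\|y\|^2/2+a$;
5. $\pi(w\mid w_{\le K-J},v)\ge e^{-(J+1)a}$;
6. $\|y-z_k\|^2\le\rho_k$ for every $k$.

Condition 1 holds with probability at least $2\gamma$, where $\gamma=(1-c'/c'')/2>0$. Each of the others fails with probability $o(1)$:

- Condition 2 fails with probability at most $4C/\Lambda$, by (2.7) with $k=K$.
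- Condition 3 fails with probability at most $e^{-a}$, since $v$ has density $\bar p$.
- Condition 4 fails with probability at most $e^{-\eta a}$. Indeed, $y_t$ is determined by $(w,n_{<t})$, so $\exp(\eta s\langle y,n\rangle-\eta^2s^2\|y\|^2/2)$ has mean one.
- Condition 5 fails with probability at most $e^{-a}$, since a prefix of length $K-J$ has $e^{Ja}$ completions.
- Condition 6 fails with probability at most $Ke^{-\eta a}$.

For small $\epsilon$, all six conditions therefore hold with probability at least $\gamma$.

*Step 4: an uncertain digit.* Notice that
$$p_w(v)/\phi(v)=\exp\left(s\langle y,n\rangle+s^2\|y\|^2/2\right).$$
For small $\epsilon$, conditions 1, 3 and 4 together with (2.6) give
$$\ln\pi(w\mid v)\le-Ka+\tfrac12(1+\eta)s^2c''\Lambda+2a\le-\delta Ka+2a\le-(J+2)a .$$
Dividing by the probability in condition 5 yields
$$\prod_{k=1}^{K-J}\pi(w_k\mid w_{<k},v)=\pi(w_{\le K-J}\mid v)\le e^{-a}.$$
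At least one factor is at most $e^{-a/K}$. Consequently, there are a deterministic $k\le K-J$ and an event $G$ of probability at least $\gamma/K$ to which Lemma 1 applies with $z=z_k$, $\rho=\rho_k$ and $\xi=e^{-a/K}$.

*Step 5: comparison.* The prefactor in (2.3) is bounded below by a positive constant for small $\epsilon$. Comparing (2.3) with (2.7) gives
$$\frac{2(K-k)a}{D}\le\frac{1+\eta}{1-\eta}\cdot\frac{1-s}{s^2}\cdot2(K-k+2)a+O(1).$$
Divide by $2(K-k)a$, use $K-k\ge J$, and let $a\to\infty$. The result contradicts (2.6). ■

# Chapter 3. Digital Framework

## 3.1 Introduction

The construction has two parts. A communication scheme simulates a noiseless protocol over the Gaussian links. A local computation scheme provides a noiseless protocol that sends few nats in few rounds.

### 3.1.1 Digital communication scheme

Consider a deterministic noiseless protocol with $m=O(\sqrt\Lambda)$ rounds. The speaker and the alphabet size $N_j$ of round $j$ are fixed in advance, and the next message is defined for every possible history. Put $\mu_j=\ln N_j$. Suppose that the sum of $\mu_j$ over the rounds of $S_i$ is $(R_i+o(1))\Lambda$.

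Fix $\beta>0$, and set
$$\Delta=\ln\Lambda,\qquad E_j=\big(\sqrt{2\mu_j}+2\Delta\big)^2\quad(j\le m).$$
Append a confirmation round of $S_1$, with $N_{m+1}=1$ and $E_{m+1}=\beta\Lambda$. Node $S_i$ keeps its own version $u^i$ of the transcript and computes its messages from that version.

**Transmission.** A round $j$ of $S_2$ has $N_j$ slots. The node sends amplitude $\sqrt{E_j}$ in the slot labelled by its message and zero elsewhere. Node $S_1$ selects the largest reception.

A round $j$ of $S_1$ has one slot for each transcript prefix of length $j$. The node sends $\sqrt{E_j}$ in slot $u^1_{\le j}$ and zero elsewhere. Node $S_2$ selects the largest reception among the $N_j$ slots that extend $u^2_{<j}$.

**Verification.** Let $I_j$ be the set of rounds $i\ge j$ of $S_1$, including round $m+1$. Define
$$P_j=\sum_{i\in I_j}E_i,\qquad \alpha_j=\sum_{i\in I_j}\mu_i,\qquad \alpha'_j=\sum_{i\ge j,\ i\notin I_j}\mu_i,\qquad \tau_j=\sqrt{2\alpha_j+2\alpha'_j}+\Delta .$$
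Let $r_i(u_{\le i})$ be the reception in slot $u_{\le i}$ of round $i$. For a full transcript $u$, put
$$Y_j(u)=P_j^{-1/2}\sum_{i\in I_j}\sqrt{E_i}\;r_i(u_{\le i}).$$
Node $S_2$ accepts if, for every $j\le m$,
$$Y_j(u^2)\ge\sqrt{P_j}-\Delta,\qquad Y_j(u)\le\tau_j\ \text{ for all $u$ first differing from $u^2$ in round }j. \tag{3.1}$$

**Retransmission.** In one further slot, $S_2$ sends $2\Lambda$ if it rejects and zero otherwise. Node $S_1$ detects an alarm if it receives more than $\Lambda$. A node that has raised or detected an alarm runs the noiseless protocol again, using $N_j$ slots in round $j$ and pulses of amplitude $2\Lambda$. It then adopts the new transcript. Any other node stays silent and keeps its transcript.

### 3.1.2 Local computation scheme

For $f\in\mathcal F_2$, the nodes run quantized gradient descent until they are within $e^{-\sqrt\Lambda}$ of $x^*$. They exchange an approximate Hessian once, and then use it to precondition the remaining steps.

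**Lemma 3.** *For $\mathcal F_2$ there is a noiseless protocol of the form in Section 3.1.1, with $R_1=R_2=d/2$, whose transcript determines a point $\hat x\in[-1,1]^{2d}$ with $\|\hat x-x^*\|^2\le\epsilon/2$.*

The proof is given in Appendix B.

## 3.2 Error probability and communication energy

Write $t_+=\max(t,0)$.

**Theorem 2.** *Uniformly over the inputs, the scheme of Section 3.1.1 has expected energy $(2R_1+2R_2+\beta+o(1))\sigma^2\Lambda$. Both nodes obtain the noiseless transcript except with probability at most $e^{-(\Phi-o(1))\Lambda}$, where*
$$\Phi=\frac\beta2+\frac12\left(\sqrt{2R_1+\beta}-\sqrt{2R_1+2R_2}\right)_+^2 . \tag{3.2}$$

**Proof:** We first show that retransmission is rare, and then bound the probability of accepting a wrong transcript. We use the Gaussian tail bound $e^{-t^2/2}$ for $t\ge0$.

Let $W_j(u)$ be the noise part of $Y_j(u)$. It is standard Gaussian. If $u$ and $u'$ first differ in round $j$, then $W_j(u)$ and $W_j(u')$ involve disjoint slots and are independent.

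*Energy.* Let $u^*$ be the noiseless transcript. Consider the event that, for every $j\le m$:

- the noise in the correct slot of round $j$ exceeds $-\Delta$;
- the noise in each of its $N_j-1$ competitors is below $\sqrt{2\mu_j}+\Delta$;
- $W_j(u^*)\ge-\Delta$;
- $W_j(u)\le\tau_j$ for each of the at most $e^{\alpha_j+\alpha'_j}$ transcripts first differing from $u^*$ in round $j$.

This event fails with probability at most $4me^{-\Delta^2/2}$. When it holds, $u^1=u^2=u^*$ and $S_2$ accepts. The alarm slot is misread with probability at most $e^{-\Lambda^2/2}$. The alarm and retransmission together use at most $4(m+1)\Lambda^2$ energy, so their expected energy is $o(1)$.

By the Cauchy-Schwarz inequality,
$$\sum_{j\le m}(E_j-2\mu_j)\le4\Delta\sqrt{2m\textstyle\sum_j\mu_j}+4m\Delta^2=o(\Lambda). \tag{3.3}$$
This proves the energy claim. It also shows that $P_j=2\alpha_j+\beta\Lambda+o(\Lambda)$ uniformly in $j$.

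*Errors.* If $u^1=u^2$, induction over the rounds shows that both equal $u^*$. Consider the event that they first differ in round $j$ and that $S_2$ accepts.

Condition on the noise in all rounds before $j$ and in all rounds of $S_2$. Each possible list of decisions by $S_2$ in the rounds $I_j$ now determines both transcripts. There are $e^{\alpha_j}$ lists, and the noise in the rounds $I_j$ is independent of the conditioning.

Fix a list whose transcripts $u^1,u^2$ first differ in round $j$. If this list occurs, then $Y_j(u^2)=W_j(u^2)$ and $Y_j(u^1)=\sqrt{P_j}+W_j(u^1)$. By (3.1), acceptance requires
$$W_j(u^2)\ge\sqrt{P_j}-\Delta,\qquad W_j(u^1)\le\tau_j-\sqrt{P_j}.$$
For the fixed list, these two events are independent. A union bound over the lists gives probability at most
$$\exp\left(\alpha_j-\tfrac12(\sqrt{P_j}-\Delta)_+^2-\tfrac12(\sqrt{P_j}-\tau_j)_+^2\right).$$
By (3.3), this equals
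$$\exp\left(-\frac{\beta\Lambda}2-\frac12\left(\sqrt{2\alpha_j+\beta\Lambda}-\sqrt{2\alpha_j+2\alpha'_j}\right)_+^2+o(\Lambda)\right).$$
The positive part can be written as
$$\frac{(\beta\Lambda-2\alpha'_j)_+}{\sqrt{2\alpha_j+\beta\Lambda}+\sqrt{2\alpha_j+2\alpha'_j}},$$
which is non-increasing in $\alpha_j$ and in $\alpha'_j$. These are at most $(R_1+o(1))\Lambda$ and $(R_2+o(1))\Lambda$, respectively. Summing over $j$ gives $e^{-(\Phi-o(1))\Lambda}$.

Any other failure requires an error in the alarm slot or in a retransmission by both nodes. Its probability is at most $(1+\sum_jN_j)e^{-\Lambda^2/2}$, which is negligible. ■

# Chapter 4. Energy-distortion Trade-off

## 4.1 Minimum energy for two nodes

**Theorem 3.** *In the model of Section 1.2,*
$$E^*(\mathcal F_1,\epsilon)=(c_d+o(1))\,\sigma^2\Lambda \tag{4.1}$$
*and*
$$(c_{2d}-o(1))\,\sigma^2\Lambda\le E^*(\mathcal F_2,\epsilon)\le(\kappa_d+o(1))\,\sigma^2\Lambda, \tag{4.2}$$
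*where $\kappa_1=5/2+\sqrt2$ and $\kappa_d=2d+2$ for $d\ge2$. Both lower bounds hold already for quadratic functions with the known Hessian $A$.*

**Proof:** *Lower bounds.* Consider
$$f(x)=\tfrac12x^TAx-\lambda\theta^Tx,\qquad\theta\in[0,1]^{2d}.$$
Its minimizer is $\lambda A^{-1}\theta$, which lies in the cube for a small fixed $\lambda>0$. The partial gradient of $S_i$ depends on $\theta$ only through $\theta_i$. The block
$$(A^{-1})_{12}=-A_{11}^{-1}A_{12}\left(A_{22}-A_{21}A_{11}^{-1}A_{12}\right)^{-1} \tag{4.3}$$
is invertible. Hence $S_1$ can form
$$\hat\theta_2=\big((A^{-1})_{12}\big)^{-1}\left(\hat x_1/\lambda-(A^{-1})_{11}\theta_1\right),$$
and $S_2$ can estimate $\theta_1$ in the same way. The total mean squared error is $O(\epsilon)$.

Theorem 1 with $D=2d$ gives the lower bound in (4.2). If we fix $\theta_2=0$, these functions belong to $\mathcal F_1$. Theorem 1 with $(d_1,d_2)=(d,0)$ then gives the lower bound in (4.1).

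*Upper bound for $\mathcal F_1$.* Node $S_1$ recovers $\nabla g$ from $\nabla_1f$ and computes $x^*$. It describes $x_2^*$ to squared error $\epsilon/2$ in one message of $d\Lambda/2+O(1)$ nats. Apply Theorem 2 with $R_1=d/2$ and $R_2=0$. The energy constant is $c=d+\beta$, and (3.2) becomes
$$\Phi=c-\sqrt{dc}.$$
At $c=c_d$ this equals $d(1-s_d)/s_d^2=1$. For every $c>c_d$, the failure probability is therefore $o(\epsilon)$. All outputs lie in the cube, so the mean squared error is at most $\epsilon/2+o(\epsilon)$. Let $c$ decrease to $c_d$.

*Upper bound for $\mathcal F_2$.* By Lemma 3 and Theorem 2, the energy constant is $2d+\beta$, with
$$\Phi=\frac\beta2+\frac12\left(\sqrt{d+\beta}-\sqrt{2d}\right)_+^2 .$$
This is strictly increasing in $\beta$. For $d\ge2$ it equals $1$ at $\beta=2$. For $d=1$ it equals $1$ at $\beta=1/2+\sqrt2$, where $\sqrt{1+\beta}=1+1/\sqrt2$. We conclude as before. ■

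Since $c_D+1/c_D=D+2$, the gap in (4.2) is at most $1/c_{2d}<1/(2d+1)$. Table 4.1 compares the constants with the capacity bounds $d$ and $2d$.

| $d$ | $\mathcal F_1$: capacity | $\mathcal F_1$: exact | $\mathcal F_2$: capacity | $\mathcal F_2$: lower | $\mathcal F_2$: upper |
|---|---|---|---|---|---|
| 1 | 1 | 2.618 | 2 | 3.732 | 3.914 |
| 2 | 2 | 3.732 | 4 | 5.828 | 6 |
| 3 | 3 | 4.791 | 6 | 7.873 | 8 |

Table 4.1: Leading constants, in units of $\sigma^2\ln(1/\epsilon)$

In the optimal scheme for $\mathcal F_1$, node $S_2$ spends only $o(1)$ expected energy. Thus no use of the reverse link improves the leading constant beyond what a single rare alarm achieves.

## 4.2 A cut-set bound for networks

Consider $n$ nodes with scalar variables and multicast links, as in [1]. Link $(i,j)$ has independent Gaussian noise of variance $\sigma_{ij}^2>0$. Let $f(x)=\frac12x^TAx-b^Tx$, where now $A\succ0$ is any known $n\times n$ matrix and only $S_i$ knows $b_i\in[0,1]$. Let $\mathcal E_i(b)$ be the expected energy of $S_i$.

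**Corollary 1.** *Let $U$ be a set of nodes such that $A_{U,U^c}$ has rank $\nu\ge1$. Every protocol with mean squared error at most $\epsilon$ for all $b$ satisfies*
$$\sup_b\sum_{(i,j)}\frac{\mathcal E_i(b)}{\sigma_{ij}^2}\ge(c_{2\nu}-o(1))\Lambda,$$
*where the sum is over the directed links that cross the cut in either direction.*

**Proof:** By the block formula (4.3), $(A^{-1})_{U,U^c}$ has rank $\nu$. Choose an invertible $\nu\times\nu$ submatrix, with rows $P\subseteq U$ and columns $P'\subseteq U^c$. Set $b_i=0$ outside $P\cup P'$.

Merge each side of the cut into one node, and treat internal link noise as shared randomness. After division by $\sigma_{ij}$, each use of a crossing link is one slot with unit noise. As in Theorem 3, side $U$ estimates $b_{P'}$ from $\hat x_P$ and $b_P$ with mean squared error $O(\epsilon)$. Since $A^{-1}$ is symmetric, side $U^c$ likewise estimates $b_P$. Apply Theorem 1 with $D=2\nu$. ■

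## 4.3 Reliability with active noisy feedback

Lemma 1 also shows that the decision-feedback exponent of [14, 15] is optimal among all two-way protocols under a total energy constraint.

**Corollary 2.** *Fix $E>2R>0$. Suppose that $S_1$ sends one of $\lceil e^{R\Lambda}\rceil$ equally likely messages over the links (1.1), with any finite number of slots. If the expected energy of the two nodes together is at most $E\sigma^2\Lambda$, the infimum of the error probability is*
$$\exp\left(-\big(E-\sqrt{2RE}+o(1)\big)\Lambda\right).$$

**Proof:** Achievability follows from Theorem 2 with $R_1=R$, $R_2=0$ and $\beta$ increasing to $E-2R$.

For the converse, we may assume that the error probability tends to zero. Fix $E'>E$, $\eta>0$ and $s\in(0,1)$ with $(1+\eta)s^2E'<2R$. As in Theorem 1, we can fix the shared randomness so that the error probability grows by at most a constant factor and $\|y\|^2\le E'\Lambda$ has probability bounded away from zero.

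Intersect this event with correct decoding and with conditions 3 and 4 of that proof, using $\sqrt\Lambda$ in place of $a$. The resulting event $G$ still has probability bounded away from zero. On $G$,
$$\ln\pi(w\mid v)\le-R\Lambda+\tfrac12(1+\eta)s^2E'\Lambda+2\sqrt\Lambda\longrightarrow-\infty .$$
Lemma 1 with $K=k=1$, $z=0$ and $\rho=E'\Lambda$ bounds the error exponent by $(1-s)(1+\eta)E'$. Let $E'\to E$, $\eta\to0$ and $s\to\sqrt{2R/E}$. ■

# Chapter 5. Conclusion and Future Work

## 5.1 Conclusion

We proved an energy lower bound for distributed optimization that holds for arbitrary interactive protocols over Gaussian links. For two nodes with equal noise variances, unlimited channel uses and one-sided data with known quadratic coupling, the bound gives the exact leading constant. For two-sided data with a Lipschitz Hessian, our scheme is asymptotically within 5% of it in every dimension.

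## 5.2 Directions for future work

The exact constant for $\mathcal F_2$ remains open. Our observer uses one gain for both directions, and treating the directions separately may strengthen the bound. It would also be useful to know for which multicast networks Corollary 1 is tight, and whether (4.2) remains true without the Lipschitz assumption on the Hessian.

Our schemes use polynomially many slots in $1/\epsilon$, together with rare pulses of high energy. The lower bounds remain valid under bandwidth or peak energy limits, but the optimal constants may then be larger.

# Appendix A. Proof of Lemma 2

We embed the observation in continuous time and use the likelihood-ratio calculation of [18, 19] pathwise.

Interpolate the partial sums of $n$ linearly, and add the $t$-th bridge of $B$ on $[t-1,t]$. The result is a standard Brownian motion $W$ on $[0,T]$, independent of $w$. For each word $u$, define
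$$X^u(\tau)=s\,y^u_t(v_{<t}),\qquad\tau\in(t-1,t].$$
Let $V(\tau)=\int_0^\tau X^w+W(\tau)$. Then $V$ is the linear interpolation of the partial sums of $v$, plus the same bridges. In particular, $V$ is a function of $(v,B)$. Each $X^u$ has bounded paths and is predictable for the filtration generated by $w$ and $W$.

Define
$$\Gamma_u(\tau)=\exp\left(\int_0^\tau X^u\,dV-\frac12\int_0^\tau(X^u)^2\right),\qquad \Gamma=\sum_u\Gamma_u,\qquad \bar X=\frac1\Gamma\sum_u\Gamma_uX^u .$$
Itô's formula gives $d\Gamma_u=\Gamma_uX^u\,dV$, and hence $d\Gamma=\Gamma\bar X\,dV$. Since $\Gamma(0)=N'$,
$$\ln\Gamma(T)=\ln N'+\int_0^T\bar X\,dV-\frac12\int_0^T\bar X^2 .$$
Put
$$I=\int_0^T(X^w-\bar X)\,dW,\qquad Q=\int_0^T(X^w-\bar X)^2 .$$
Substituting $dV=X^w\,d\tau+dW$ in $\ln\Gamma_w(T)\le\ln\Gamma(T)$ yields
$$I+Q/2\le\ln N'. \tag{A.1}$$
A stochastic exponential of a continuous local martingale is a supermartingale, so $\mathbb E\exp(-\eta I-\eta^2Q/2)\le1$. By (A.1),
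$$\mathbb E\exp\big(\eta(1-\eta)Q/2\big)\le(N')^\eta .$$
Markov's inequality now gives $\mathbb P\big((1-\eta)Q/2>\ln N'+b\big)\le e^{-\eta b}$.

Finally, set $z_t=s^{-1}\int_{t-1}^t\bar X$. This is a function of $(v,B)$. Jensen's inequality on each unit interval gives $s^2\|y-z\|^2\le Q$, which completes the proof. ■

# Appendix B. Proof of Lemma 3

Put $\omega=e^{-\sqrt\Lambda}$, and assume that $\epsilon$ is small. Both nodes compute the same iterates $x^k$ from the transcript. We maintain $\|x^k-x^*\|\le\delta_k$ for a deterministic sequence $\delta_k$, starting from $x^0=0$ and $\delta_0=\sqrt{2d}$.

Let $\bar H_k$ be the average Hessian on the segment from $x^*$ to $x^k$. Then
$$\nabla f(x^k)=\bar H_k(x^k-x^*),\qquad LI\preceq\bar H_k\preceq MLI .$$
Every gradient coordinate thus lies in $[-ML\delta_k,ML\delta_k]$. In each step, each node quantizes its $d$ coordinates uniformly on this interval and sends them. Let $g^k$ be the resulting vector.

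*Stage 1: gradient steps.* Quantize so that $\|g^k-\nabla f(x^k)\|\le L\delta_k/2$, which costs $O(1)$ nats. Set $x^{k+1}=x^k-g^k/(ML)$. Then
$$\|x^{k+1}-x^*\|\le\left(1-\frac1M\right)\delta_k+\frac{\delta_k}{2M}=:\delta_{k+1}.$$
Stop when $\delta_k\le\omega$ for the first time. This takes $O(\sqrt\Lambda)$ rounds and nats.

*Stage 2: the preconditioner.* Each node obtains its block row of $\nabla^2f(x^k)$ by differentiating its partial gradient. The entries lie in $[-ML,ML]$. With $O(\sqrt\Lambda)$ nats, the nodes agree on a matrix $\hat H$ satisfying $\|\hat H-\nabla^2f(x^k)\|\le\omega$. Consequently,
$$\|\hat H^{-1}\|\le2/L,\qquad \|\hat H-\nabla^2f(x)\|\le(1+2H)\omega\quad\text{whenever }\|x-x^*\|\le\omega .$$

*Stage 3: preconditioned steps.* Quantize so that $\|g^k-\nabla f(x^k)\|\le\omega\delta_k$. This costs each node $d\sqrt\Lambda+O(1)$ nats. Set $x^{k+1}=x^k-\hat H^{-1}g^k$. Since
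$$x^{k+1}-x^*=\hat H^{-1}\left[(\hat H-\bar H_k)(x^k-x^*)-\big(g^k-\nabla f(x^k)\big)\right],$$
we may take $\delta_{k+1}=4(1+H)\omega\delta_k/L$. This is less than $\delta_k$, so the iterates remain within $\omega$ of $x^*$. After $\sqrt\Lambda/2+O(1)$ such steps, $\delta_k^2\le\epsilon/2$.

The protocol has $O(\sqrt\Lambda)$ rounds, and each node sends $d\Lambda/2+O(\sqrt\Lambda)$ nats. The schedule and the alphabets do not depend on $f$. The output is the projection of the last iterate onto the cube, and this projection does not increase the error.

To define the protocol on histories that cannot occur without noise, clip out-of-range values before quantization and replace a singular $\hat H$ by the identity. ■
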